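# THE SMOOTHED COMPLEXITY OF A PRIMAL-DUAL INTERIOR POINT METHOD FOR TWO-STAGE ASSET LIABILITY MANAGEMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study two-stage problems with $N$ scenarios whose deterministic equivalents are inequality constrained linear or convex quadratic programs, with a bounded feasible set and a known interior point. The matrices are arbitrary. All right-hand sides and the first-stage costs receive small truncated Gaussian perturbations of size $\sigma$. The algorithm takes primal-dual Newton steps for the ordinary logarithmic barrier and updates the barrier parameter by backtracking. We prove that the expected number of Newton steps for accuracy $\epsilon$ is polynomial in $\ln N$, $\ln(1/\epsilon)$, $1/\sigma$, the first-stage dimension, the size and condition number of a single scenario block, and the normalized radius of the feasible set. The usual bounds for this barrier grow like $\sqrt N$. We also prove that the algorithm can need $\Omega(\sqrt N/\ln N)$ steps without the perturbation, and $\Omega(N^{1/3}/\ln N)$ expected steps on perturbed problems with three stages.

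AMS Mathematics Subject Classification: 90C51, 90C15, 68Q25.

Key words and phrases: Stochastic programming, primal-dual method, interior point method, trust region, smoothed analysis.

## 1. Introduction

Asset liability management leads to stochastic programs with very many scenarios. Primal-dual interior point methods solve their deterministic equivalents in remarkably few iterations, see Gondzio and Grothey [7]. Gu and Zhao [8] proposed a primal-dual trust region method for such problems and studied its inner iterations. They left open the rule for updating the barrier parameter and the behavior of the outer iterations. For large models, the main question is how the number of iterations depends on the number $N$ of scenarios.

The standard bound for the logarithmic barrier is proportional to $\sqrt n$, where $n\ge N$ is the number of inequalities. Deza et al. [4] showed that this is nearly attained by path-following methods. The factor $\sqrt n$ remains in the decomposition method of G. Zhao [17] and in the smoothed analysis of Dunagan et al. [5]. Mizuno et al. [13] anticipated smaller counts by a heuristic probabilistic argument. Mehrotra and Özevin [11] removed $N$ from the first-stage iteration count of a weighted decomposition method, under a probabilistic self-concordance assumption. Lee and Sidford [10] replaced $n$ by the rank of the constraint matrix by changing the barrier, but with recourse the rank also grows like $N$.

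More is known for the simplex method. Following Spielman and Teng [14], Vershynin [15] proved a smoothed bound that is polylogarithmic in $n$, see also Dadush and Huiberts [3]. We prove a bound of this kind for the unweighted logarithmic barrier, and we allow recourse variables. To our knowledge the result is new even without recourse.

We consider the problem

$$
\begin{aligned}
\min\quad & F(z)=c^Tx+\frac1N\sum_{\omega=1}^N\Big(q_\omega^Tu_\omega+\frac12\|T'_\omega x+W'_\omega u_\omega\|^2\Big)\\
\text{s.t.}\quad & T_\omega x+W_\omega u_\omega\le b_\omega,\qquad \omega=1,\dots,N,
\end{aligned}\tag{1}
$$

where $z=(x,u_1,\dots,u_N)$. The vector $x\in\Re^d$ is the initial portfolio, and $u_\omega$, which may be absent, is the recourse in scenario $\omega$. Each block has at least one constraint. The largest block has $m$ constraints, and there are $n\ge4$ in total. Constraints on $x$ alone may be placed in any block. Complete recourse is not assumed, so both hard solvency constraints and shortfall penalties are allowed.

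Write the constraints as $Az\le b$, and put $s=b-Az$ and $f=NF$. Products and quotients of vectors are componentwise, and $e$ is the vector of ones. Suppose that $z=0$ is interior, and let $y^0=e/b$. For $t\ge0$, the *center* $(z(t),y(t))$ is the unique solution of

$$
t\nabla f(z)+A^T(y-y^0)=0,\qquad sy=e,\qquad s>0. \tag{2}
$$

Equivalently, $z(t)$ minimizes $tf(z)+\sum_i(s_i/b_i-\ln s_i)$. With $\mu=1/t$ and $\lambda=\mu y$, these are the usual conditions $s\lambda=\mu e$, with a dual residual proportional to $\mu$. The trajectory begins at the known point $(0,y^0)$.

Our main result, Theorem 1, assumes a normalized feasible set of radius $R$ and perturbations of $b$ and $c$ of size $\sigma\le1/(6\sqrt{d\ln n})$. It bounds the expected number of Newton steps by

$$
O\Big(d^3m^4\chi^2\,\frac{R^3}{\sigma^3}\,\ln^6\frac{nR}{\sigma\epsilon}\Big),
$$

where $\chi$ is a condition number of the individual scenario blocks. The model is close to that of Kelner and Spielman [9], who perturb the right-hand sides of a well-rounded polytope.

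The proof has three parts. First, we construct a norm in which the constants of Newton's method do not depend on $N$. Second, we show that few scenarios are close to infeasibility at any feasible point, by a shift argument of the kind used in [3, 9, 14]. Third, we bound the speed of the trajectory by derivatives and Jacobian determinants of bounded functions of $(b,c)$, which can be integrated. This last device is inspired by the estimates of Wegner [16] and Minami [12] for random operators.

Section 2 states the algorithm. Section 3 proves the upper bound and two lower bounds. Section 4 contains closing comments.

## 2. Primal-dual trust region algorithm

The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or spectral) norm and the Frobenius norm. We write $Y=\mathrm{diag}(y)$. The $i$-th row of $A$ is $a_i^T$, and $T_i$, $W_i$ are its first-stage and recourse parts. The matrix $C$ is built from the blocks $(T'_\omega,W'_\omega)$ as $A$ is built from $(T_\omega,W_\omega)$, so that $\nabla^2f=C^TC$. The symbols $O$ and $\Omega$ hide only absolute constants. Arithmetic is exact.

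The Newton equations for (2) are

$$
\begin{aligned}
tC^TC\Delta z+A^T\Delta y&=-t\nabla f(z)-A^T(y-y^0),\\
y\,\Delta s+s\,\Delta y&=e-sy,\qquad \Delta s=-A\Delta z .
\end{aligned}\tag{3}
$$

If the feasible set is bounded and $s,y>0$, they have a unique solution. For fixed block dimensions it costs work linear in $N$, see Birge and Qi [2]. The first equation of (2) is affine, so it holds after every full step. We impose the trust region

$$
\|\Delta s/s\|_\infty\le\tfrac12,\qquad \|\Delta y/y\|_\infty\le\tfrac12 . \tag{4}
$$

**Algorithm 1**

Step 1: Given $\epsilon\in(0,1]$ and the bound $R$ of Assumption A below, set

$$
\varpi=(32n)^{-2},\quad J=\lceil\log_2(5\log_2n)\rceil,\quad t_0=\frac{\varpi^2}{4RN},\quad t_f=\frac{10Rn}{N\epsilon}.
$$

Set $(z,y,t):=(0,y^0,t_0)$.

Step 2: If $t\ge t_f$, stop. Otherwise set $\alpha:=1$.

Step 3: Starting from $(z,y)$, make a trial of $J$ full Newton steps (3) with parameter $(1+\alpha)t$. If a step violates (4), go to Step 5.

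Step 4: If the last trial point satisfies $\|sy-e\|\le\varpi$, accept it as the new $(z,y)$, set $t:=(1+\alpha)t$ and go to Step 2.

Step 5: Discard the trial, set $\alpha:=\alpha/2$ and go to Step 3.

Unlike the method of [8], Algorithm 1 uses no merit function. We count all Newton steps, including discarded ones.

## 3. Global complexity

The upper bound rests on two assumptions.

**Assumption A.** The rows of $A$ have norm at most one. For some $R\ge1$, the nominal data $\bar b,\bar c$ and the remaining coefficients satisfy

$$
1\le\bar b_i\le R,\qquad \|\bar c\|\le1,\qquad \|q_\omega\|\le1,\qquad \|(T'_\omega,W'_\omega)\|^2\le1/R .
$$

Moreover, $Az\le\bar b$ implies $\|x\|\le R$ and $\|u_\omega\|\le R$ for all $\omega$.

**Assumption B.** We have $b=\bar b+\sigma\xi$ and $c=\bar c+\sigma\zeta$, where $(\xi,\zeta)$ is a standard Gaussian vector and $0<\sigma\le1/(6\sqrt{d\ln n})$.

Let $\ell=2\sqrt{\ln n}$ and $L=\ln(nR/(\sigma\epsilon))$. Define the events

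$$
\mathcal E_0=\{\|(\xi,\zeta)\|_\infty\le\ell\},\qquad \mathcal E_1=\{\|(\xi,\zeta)\|_\infty\le\ell+1\}.
$$

Boundedness gives $d<n$, so $\Pr(\mathcal E_0)\ge1-2/n\ge1/2$. Truncating the perturbation means conditioning on $\mathcal E_0$.

Let $\tilde T_\omega$ be $T_\omega$ stacked on $T'_\omega$, and define $\tilde W_\omega$ likewise. We set

$$
\chi=\max\Big\{1,\ \max\|T_i-W_i\tilde W_B^{-1}\tilde T_B\|\Big\}. \tag{5}
$$

The inner maximum is over all blocks $\omega$, all constraints $i$ of that block, and all sets $B$ of rows that form a nonsingular square submatrix $\tilde W_B$ of $\tilde W_\omega$.

**Remark 3.1.** A bounded problem with a known interior point satisfies Assumption A after translation and scaling. Without recourse, $\chi=1$. If each $\tilde W_\omega$ is a multiple of a totally unimodular matrix, then $\chi\le m$. If $\tilde W_\omega$ is the same in all scenarios, then $\chi$ is bounded independently of $N$ and of the returns $\tilde T_\omega$.

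In Lemmas 1–6 we fix data in $\mathcal E_1$. At a center we write $h=e-s/b$.

**Lemma 1.** *Every feasible point satisfies $\|x\|,\|u_\omega\|\le3R/2$ and $s_i\le4R$. The center with parameter $t$ satisfies*

$$
\sum_i\frac{(b_i-s_i)^2}{b_is_i}\le4RNt, \tag{6}
$$

$$
\|h\|_\infty\le8R,\qquad \|h\|\le6R\sqrt{Nt},\qquad \sum_{i:\,s_i\le1/4}y_i\le32RNt. \tag{7}
$$

*Proof.* Since $\sigma(\ell+1)\sqrt d\le1/2$, we have $e/2\le b\le3\bar b/2$ and $\|c\|\le3/2$. This gives the first assertion. The left side of (6) equals $(y-y^0)^TAz=-t\nabla f(z)^Tz$, which is at most $-t\nabla f(0)^Tz\le4RNt$.

For (7), note that $s_i/b_i\le8R$, and that $h_i^2$ is $s_i/b_i$ times the $i$-th term of (6). If $s_i\le1/4$, that term is at least $y_i/8$. □

In particular, for $t\le2t_f$ all values of $\ln s_i(t)$ lie in a fixed interval of length $O(L)$.

**Lemma 2.** *Whenever Algorithm 1 enters Step 2,*

$$
\|s/s(t)-e\|\le2\varpi,\qquad \|y/y(t)-e\|\le2\varpi. \tag{8}
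$$

*At termination, $z$ is feasible and $F(z)\le\min F+\epsilon$.*

*Proof.* Let $v=s/s(t)$, $v'=y/y(t)$ and $\Theta^2=\sum_i(v_i-1)^2/v_i$. Then $v_i^{\pm1/2}\le1+\Theta$, and hence $\|v-e\|\le\Theta(1+\Theta)$. At the initial point, (6) gives $\Theta\le\varpi$.

At an accepted point, $vv'=e+w$ with $\|w\|\le\varpi$. The first equation of (2) yields

$$
0\le t\|C(z-z(t))\|^2=(v-e)^T(v'-e)=\sum_i\frac{w_i(v_i-1)}{v_i}-\Theta^2 .
$$

Thus $\Theta\le\varpi(1+\Theta)$. In both cases $\|v-e\|\le2\varpi$, and the same argument applies to $v'$.

If $z^*$ is optimal with slack $s^*$, convexity gives, at an accepted point,

$$
t\big(f(z)-f(z^*)\big)\le(y-y^0)^T(s-s^*)\le y^Ts+(y^0)^Ts^*\le10Rn .
$$

The last assertion follows from $t\ge t_f$. □

We now attach a norm to each center. Let

$$
H=A^TY^2A+tC^TC,\qquad P=YAH^{-1}A^TY,
$$

and let $G$ be the leading $d\times d$ block of $H^{-1}$. The matrix $P$ is a principal submatrix of the orthogonal projector $\tilde P$ onto the range of $\binom{YA}{\sqrt t\,C}$.

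Put $\Lambda_\omega=\mathrm{diag}(Y_\omega,\sqrt t\,I)$. Let $\Pi_\omega$ be the orthogonal projector onto the range of $\Lambda_\omega\tilde W_\omega$, and let $V_\omega=(I-\Pi_\omega)\Lambda_\omega\tilde T_\omega$. Eliminating the recourse variables gives

$$
G^{-1}=\sum_\omega V_\omega^TV_\omega,\qquad \tilde P=\mathrm{diag}(\Pi_\omega)+\tilde U\tilde U^T,\qquad \tilde U^T\tilde U=I_d, \tag{9}
$$

where $\tilde U$ has the blocks $\tilde U_\omega=V_\omega G^{1/2}$.

Let $U_i$ be the row of $\tilde U$ that belongs to constraint $i$. Put $\theta_\omega^2=\sum_{i\in\omega}\|U_i\|^2$, where the sum is over the constraints of block $\omega$. Then $\sum_\omega\theta_\omega^2\le d$. Let $\rho_i$ be the norm of the part of row $i$ of $\tilde P$ that lies outside the block of $i$. Define

$$
\delta=\frac{\sigma}{6\ell\sqrt m},\qquad \tau=\frac{\delta}{9Rm(1+t)},\qquad \mathcal S=\{i:s_i<\tau\}. \tag{10}
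$$

We call the constraints in $\mathcal S$ *tight*. Finally, let

$$
\beta=\max_{i\notin\mathcal S}\|U_i\|\le1,\qquad \rho=\max_{i\in\mathcal S}\rho_i\le1,
$$

where an empty maximum is zero, and set

$$
\|v\|_*=\|v\|_\infty+\beta\sum_\omega\theta_\omega\|v_\omega\|+\rho\|v\|,\qquad K(t)=1+\|h\|_* . \tag{11}
$$

**Lemma 3.** *Let $D=2(d+\sqrt m+2)$. For all $v,w\in\Re^n$,*

$$
\|vw\|_*\le\|v\|_*\|w\|_*,\qquad \|v\|_*\le D\|v\|,\qquad \|Pv\|_*\le(D/2-1)\|v\|_* .
$$

*Proof.* The first inequality follows from $\|vw\|_*\le\|v\|_\infty\|w\|_*$, and the second from the Cauchy–Schwarz inequality.

Let $\Sigma=\sum_\omega\theta_\omega\|v_\omega\|$, so that $\|\sum_iv_iU_i\|\le\Sigma$. For $i\notin\mathcal S$, (9) gives $|(Pv)_i|\le\sqrt m\|v\|_\infty+\beta\Sigma$. For $i\in\mathcal S$, we split row $i$ into its parts inside and outside its block, and obtain $|(Pv)_i|\le\sqrt m\|v\|_\infty+\rho\|v\|$. Hence $\|Pv\|_\infty\le\sqrt m\|v\|_*$.

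Again by (9), $\|(Pv)_\omega\|\le\|v_\omega\|+\theta_\omega\Sigma$. Therefore $\sum_\omega\theta_\omega\|(Pv)_\omega\|\le(1+d)\Sigma$. Since also $\|Pv\|\le\|v\|$, the third inequality follows. □

The next lemma describes a region of quadratic convergence around a center.

**Lemma 4.** *Fix a center with parameter $t>0$, and describe other points by $p=s/s(t)-e$ and $r=y/y(t)-e$. Let $\kappa\le1/(8D)$ and $|\alpha|K(t)\le\kappa/(2D)$. Apply Newton's method with parameter $(1+\alpha)t$ from a point with $\|p\|_*,\|r\|_*\le\kappa$.*

*Then all iterates satisfy these two bounds, all steps satisfy (4), and the iterates converge to the center with parameter $(1+\alpha)t$. After $J$ steps, $\|sy-e\|\le\varpi$.*

*Proof.* Suppose that a point satisfies the first equation of (2) with parameter $(1+\alpha)t$. Since $t\nabla f(z(t))=-A^TYh$, with $Y$ taken at the center, we have

$$
A^TY(r-\alpha h)+(1+\alpha)tC^TC\big(z-z(t)\big)=0 .
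$$

Multiply by $YAH^{-1}$ and use $p=-YA(z-z(t))$. This gives $P(r-\alpha h)=(1+\alpha)(I-P)p$, that is,

$$
p=P(p+r-\alpha h)-\alpha(I-P)p .
$$

Since $|\alpha|\le1/D$, Lemma 3 implies

$$
\max\{\|p\|_*,\|r\|_*\}\le D\big(\|p+r\|_*+|\alpha|\|h\|_*\big). \tag{12}
$$

The difference of two such points satisfies (12) without the term in $h$.

Consider a Newton step from $(p,r)$ to $(p_+,r_+)$, and put $v=p_++r_+$. The second equation of (3) reads $v=pr-rp_+-pr_+$. Applying (12) to the new point,

$$
\|v\|_*\le\kappa^2+2\kappa\big(D\|v\|_*+\kappa/2\big).
$$

Thus $\|v\|_*\le8\kappa^2/3$, and $\|p_+\|_*,\|r_+\|_*\le\kappa/3+\kappa/2\le\kappa$. The relative steps are at most $2\kappa/(1-\kappa)<1/2$, so (4) holds.

Let $w_j=sy-e$ after step $j$. It equals the product $\Delta p\,\Delta r$ of that step, so $\|w_1\|_*\le4\kappa^2$. Step $j+1$ satisfies $\Delta p+\Delta r=-w_j-r\Delta p-p\Delta r$. The homogeneous form of (12) gives $\|\Delta p+\Delta r\|_*\le\frac43\|w_j\|_*$, and then $\|w_{j+1}\|_*\le2D^2\|w_j\|_*^2$. Hence

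$$
2D^2\|w_j\|_*\le8^{-2^{j-1}} .
$$

The steps are summable, and the limit solves (2). Finally, $\|w_J\|\le\sqrt n\,8^{-2^{J-1}}\le\varpi$ by the choice of $J$. □

**Lemma 5.** *Algorithm 1 terminates, and the number of its Newton steps is at most*

$$
O(D^2L^2)\int_{t_0}^{2t_f}K(t)\,\frac{dt}t .
$$

*Proof.* Consider a trial from $t$ with step $\alpha$. We claim that it is accepted if some $\hat t\in[t,(1+\alpha)t]$ satisfies $\alpha K(\hat t)\le1/(32D^2)$.

Use the coordinates and the norm of the center at $\hat t$. Apply Lemma 4 with $\kappa=1/(16D)$, starting at that center and aiming at parameter $t$. It shows that the coordinates of the center at $t$ have norm at most $1/(16D)$. By (8) and Lemma 3, the coordinates of the current iterate differ from these by at most $4D\varpi$. This is at most $1/(16D)$, because $D\le4n$. A second application of Lemma 4, with $\kappa=1/(8D)$, proves the claim.

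Since $K\le1+8DR\sqrt n$, every outer iteration has $O(L)$ trials, and hence $O(L^2)$ Newton steps. If the accepted $\alpha$ is less than one, then the trial $2\alpha$ failed, and the claim gives

$$
\int_t^{(1+\alpha)t}K(\hat t)\,\frac{d\hat t}{\hat t}\ge\frac{\ln(1+\alpha)}{64D^2\alpha}\ge\frac1{128D^2}.
$$

The same bound holds for $\alpha=1$, since $K\ge1$. Summing over the outer iterations completes the proof. □

It remains to estimate $K(t)$ for a fixed $t$. We do so by removing one constraint at a time from $H$. The matrix $H_i=H-y_i^2a_ia_i^T$ is positive definite, since a null vector or its negative would be a recession direction of the feasible set. Let $G_i$ be the leading $d\times d$ block of $H_i^{-1}$, and put

$$
\gamma=\operatorname{tr}G,\qquad \gamma_i=\operatorname{tr}G_i\ge\gamma,\qquad \eta_i=y_i(1-P_{ii})>0 .
$$

**Lemma 6.** *At every center with $t>0$,*

$$
\beta\le\frac{\chi\sqrt\gamma}\tau,\qquad \rho_i\le\chi\eta_i\sqrt{\gamma_i},\qquad \beta\sum_\omega\theta_\omega\le\sqrt2\Big(d+\frac{\chi^2}\tau\sum_i\eta_i\gamma_i\Big).
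$$

*Proof.* We use the following consequence of the Cauchy–Binet formula, see Ben-Tal and Teboulle [1]. If $\Delta\ge0$ is diagonal and $\tilde W_\omega^T\Delta\tilde W_\omega$ is nonsingular, then $(\tilde W_\omega^T\Delta\tilde W_\omega)^{-1}\tilde W_\omega^T\Delta\tilde T_\omega$ is a convex combination of the matrices $\tilde W_B^{-1}\tilde T_B$. Hence, for $i$ in block $\omega$, the vector

$$
g_i(\Delta)^T=T_i-W_i(\tilde W_\omega^T\Delta\tilde W_\omega)^{-1}\tilde W_\omega^T\Delta\tilde T_\omega
$$

has norm at most $\chi$. Since $U_i=y_i\,g_i(\Lambda_\omega^2)^TG^{1/2}$, the first inequality follows.

Let $w=H_i^{-1}a_i$, with first-stage part $w_x$. The Sherman–Morrison formula gives $H^{-1}a_i=(1-P_{ii})w$. Thus column $i$ of $\tilde P$ is $\eta_i\binom{YA}{\sqrt t\,C}w$.

Now eliminate the recourse variables from $H_iw=a_i$. This gives $w_x=G_ig$, where $g=g_i(\Delta)$ and $\Delta$ is $\Lambda_\omega^2$ with entry $i$ replaced by zero. It also shows that each block $\omega'\ne\omega$ of the above column equals $\eta_iV_{\omega'}w_x$. Since $\sum_{\omega'\ne\omega}V_{\omega'}^TV_{\omega'}\preceq G_i^{-1}$,

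$$
\rho_i^2\le\eta_i^2\,w_x^TG_i^{-1}w_x=\eta_i^2\,g^TG_ig\le\chi^2\eta_i^2\gamma_i .
$$

For the last inequality we distinguish two kinds of blocks. If $\|\tilde U_\omega\|_F^2>1/2$, then $\theta_\omega\le\sqrt2\|\tilde U_\omega\|_F^2$. Otherwise every $i$ in the block satisfies

$$
\rho_i^2=U_i(I-\tilde U_\omega^T\tilde U_\omega)U_i^T\ge\tfrac12\|U_i\|^2 .
$$

Therefore $\sum_\omega\theta_\omega\le\sqrt2(d+\sum_i\rho_i)$. Multiply by $\beta$ and use the first two inequalities, together with $\beta\le1$ and $\gamma\le\gamma_i$. □

We turn to the probabilistic estimates. Unless a condition is shown, expectations refer to the untruncated Gaussian distribution.

**Lemma 7.** *There is a random variable $Z\ge0$, depending only on $b$, such that $\mathbb EZ=O(dL)$ and $|\mathcal S|\le mZ$ on $\mathcal E_1$ for all $t$.*

*Proof.* Define the margin of scenario $\omega$ by

$$
M_\omega(x)=\max_u\min_{i\in\omega}(b_i-T_ix-W_iu).
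$$

The maximum is attained, because the feasible set is bounded. The function $M_\omega$ is 1-Lipschitz.

Suppose that $M_\omega(x)\ge\delta$ at a center. Replacing $u_\omega$ by a maximizer gives a feasible point $z'$ with slacks $s'_\omega\ge\delta e$. By (2), convexity and Assumption A,

$$
(y_\omega-y^0_\omega)^T(s'_\omega-s_\omega)=t\nabla f(z)^T(z'-z)\le t\big(f(z')-f(z)\big)\le6Rt .
$$

Hence $y_\omega^Ts'_\omega\le m+8Rm+6Rt\le9Rm(1+t)$, and $y_i\le1/\tau$ throughout the block. Tight constraints therefore occur only in blocks with $M_\omega(x)<\delta$.

Next fix a deterministic point $x'$, and let

$$
\pi_\omega=\Pr\big(M_\omega(x')<2\delta\big),\qquad \pi'_\omega=\Pr\big(M_\omega(x')<-\delta\big).
$$

Translating $\xi_\omega$ by $v=-3\delta e/\sigma$ maps the first event into the second, and $\|v\|\le1/(2\ell)$. The translation multiplies the Gaussian density by $\exp(-v^T\xi_\omega-\|v\|^2/2)$. This factor is at least $1/2$ unless $v^T\xi_\omega>\ell\|v\|$, which has probability at most $n^{-2}$. Thus $2\pi'_\omega\ge\pi_\omega-n^{-2}$.

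Let $Z(x')$ be the number of blocks with $M_\omega(x')<2\delta$ if all margins at $x'$ are at least $-\delta$, and let $Z(x')=0$ otherwise. The blocks are independent, so

$$
\mathbb E\,2^{Z(x')}\le1+\prod_\omega(1+\pi_\omega-2\pi'_\omega)\le1+(1+n^{-2})^N\le3 .
$$

Let $Z$ be the maximum of $Z(x')$ over a $\delta$-net of the ball of radius $3R/2$, with at most $(4R/\delta)^d$ points. Jensen's inequality gives $\mathbb EZ\le\log_2\big(3(4R/\delta)^d\big)=O(dL)$.

At a center all margins are nonnegative. Passing to the nearest net point shows that at most $Z$ of them are smaller than $\delta$. □

The following lemma is the central estimate. Let $\psi=\min\{1,(\ell+1-\|(\xi,\zeta)\|_\infty)_+\}$, so that $\mathbf 1_{\mathcal E_0}\le\psi\le\mathbf 1_{\mathcal E_1}$.

**Lemma 8.** *For every fixed $t\in(0,2t_f]$,*

$$
\mathbb E\big[\mathbf 1_{\mathcal E_1}\gamma\mid b\big]\le\frac{2dR}{\sigma Nt}, \tag{13}
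$$

$$
\mathbb E\Big[\mathbf 1_{\mathcal E_1}\sum_i\eta_i\gamma_i\Big]=O\Big(\frac{dmRL}{\sigma^2t}\Big), \tag{14}
$$

$$
\mathbb E\Big[\psi^2\sum_{i\in\mathcal S}\eta_i\Big]=O\Big(\frac{dmL^3}\sigma\Big), \tag{15}
$$

$$
\mathbb E\Big[\psi^2\sum_{i\in\mathcal S}\eta_i\gamma_i\Big]=O\Big(\frac{d^2mRL^3}{\sigma^2Nt}\Big). \tag{16}
$$

*Proof.* The center is a smooth function of $(b,c)$ for $b>0$. Fix a constraint $i$ and a first-stage coordinate $k$. Put $w=(H^{-1}a_i)_k$ and $\nu=1-s_i^2/b_i^2\le1$. Differentiating (2), and remembering that $y^0=e/b$, we obtain

$$
\frac{\partial s_i}{\partial b_i}=1-\nu P_{ii},\quad \frac{\partial s_i}{\partial c_k}=Ntw,\quad \frac{\partial x_k}{\partial b_i}=\nu y_i^2w,\quad \frac{\partial x_k}{\partial c_k}=-NtG_{kk}. \tag{17}
$$

The Sherman–Morrison formula and the Cauchy–Schwarz inequality give

$$
(1-P_{ii})(G_i)_{kk}=(1-P_{ii})G_{kk}+y_i^2w^2,\qquad y_i^2w^2\le P_{ii}G_{kk}. \tag{18}
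$$

Consequently $\partial\ln s_i/\partial b_i\ge\eta_i$, and

$$
\begin{aligned}
\det\frac{\partial(\ln s_i,-x_k)}{\partial(b_i,c_k)}
&=Nt\,y_i\big[(1-P_{ii})(G_i)_{kk}+(1-\nu)(P_{ii}G_{kk}-y_i^2w^2)\big]\\
&\ge Nt\,\eta_i(G_i)_{kk}.
\end{aligned}\tag{19}
$$

*Proof of (13).* Fix all data except $c_k$. On $\mathcal E_1$ the coordinate $x_k$ stays in an interval of length $3R$. By (17), the integral of $G_{kk}$ with respect to $c_k$ is at most $3R/(Nt)$. The density of $c_k$ is at most $1/(\sigma\sqrt{2\pi})$. Summing over $k$ gives (13).

*Proof of (14).* Fix all data except $(b_i,c_k)$, which ranges over a rectangle. By a theorem of Gale and Nikaidô [6], a differentiable map on a rectangle is injective if all principal minors of its Jacobian are everywhere positive. By (17) and (19), this applies to $(\ln s_i,-x_k)$. The integral of the determinant in (19) is therefore the area of the image, which is $O(RL)$. The density of $(b_i,c_k)$ is at most $\sigma^{-2}$. Summing over the $nd\le mNd$ pairs $(i,k)$ gives (14).

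*Proof of (15).* Let $\varphi_i=(\ln(\tau/s_i))_+$. On $\mathcal E_1$ this function is Lipschitz, is $O(L)$, and vanishes unless $i\in\mathcal S$. Let $\Phi$ be $\psi^2$ times the Gaussian density of $(\xi,\zeta)$. It is Lipschitz and supported in $\mathcal E_1$. Each of its partial derivatives is bounded in absolute value by $(\ell+3)\psi$ times that density. Integration by parts gives

$$
\sigma\,\mathbb E\Big[\psi^2\sum_{i\in\mathcal S}\eta_i\Big]\le-\sum_i\int\Phi\,\frac{\partial\varphi_i}{\partial\xi_i}=\sum_i\int\varphi_i\,\frac{\partial\Phi}{\partial\xi_i}\le O(L^{3/2})\,m\,\mathbb EZ .
$$

Lemma 7 now gives (15).

*Proof of (16).* Denote its left side by $X$, which is finite by compactness of $\mathcal E_1$. We integrate by parts again. The mixed second derivatives of $x_k$ cancel, and

$$
\int\Phi\Big(\frac{\partial\varphi_i}{\partial\xi_i}\frac{\partial x_k}{\partial\zeta_k}-\frac{\partial\varphi_i}{\partial\zeta_k}\frac{\partial x_k}{\partial\xi_i}\Big)
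=\int\varphi_i\Big(\frac{\partial\Phi}{\partial\zeta_k}\frac{\partial x_k}{\partial\xi_i}-\frac{\partial\Phi}{\partial\xi_i}\frac{\partial x_k}{\partial\zeta_k}\Big). \tag{20}
$$

By (19), the left sides of (20) sum over $i$ and $k$ to at least $\sigma^2NtX$. For $i\in\mathcal S$ we have $s_i\le1/4$ and $0\le\nu\le1$. Hence (17) and (18) give

$$
|\partial x_k/\partial b_i|^2\le y_i\eta_i(G_i)_{kk}.
$$

Insert this into the right side of (20), and use (7) and the Cauchy–Schwarz inequality. The result is

$$
\sigma NtX\le O(L^{3/2})\Big(Nt\,\mathbb E\big[\mathbf 1_{\mathcal E_1}mZ\gamma\big]+\sqrt{32dR\,NtX}\Big).
$$

Since $Z$ depends only on $b$, (13) and Lemma 7 bound the first term in parentheses by $O(d^2mRL/\sigma)$. Solving this quadratic inequality for $\sqrt{NtX}$ proves (16). □

We can now prove the main result.

**Theorem 1.** *Suppose that Assumptions A and B hold, and let $\chi$ be given by (5). On $\mathcal E_0$, which has probability at least $1-2/n$, Algorithm 1 returns a feasible $\epsilon$-optimal point of (1). The expected number of Newton steps, conditional on $\mathcal E_0$, is*

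$$
O\Big(d^3m^4\chi^2\,\frac{R^3}{\sigma^3}\,\ln^6\frac{nR}{\sigma\epsilon}\Big).
$$

*Proof.* Fix $t\in[t_0,2t_f]$ and write $\mathbb E_0=\mathbb E[\,\cdot\mid\mathcal E_0]$. For nonnegative quantities, $\mathbb E_0[\,\cdot\,]\le2\,\mathbb E[\psi^2\,\cdot\,]$. We estimate the three terms of $\|h\|_*$. The first is at most $8R$.

By (10), $1/\tau=O\big(Rm^{3/2}L(1+t)/\sigma\big)$. If $t\ge1$, we use $\|h_\omega\|\le8R\sqrt m$, Lemma 6 and (14) to obtain

$$
\mathbb E_0\Big[\beta\sum_\omega\theta_\omega\|h_\omega\|\Big]=O\big(\chi^2dm^3R^3L^2\sigma^{-3}\big).
$$

If $t\le1$, we use $\sum_\omega\theta_\omega\|h_\omega\|\le\sqrt d\,\|h\|$ instead. By (7), Lemma 6 and (13), the same expectation is at most

$$
\frac{6\chi R\sqrt{dNt}}\tau\,\big(\mathbb E_0\gamma\big)^{1/2}=O\big(\chi dm^{3/2}R^{5/2}L\sigma^{-3/2}\big).
$$

For the third term, Lemma 6 gives

$$
\rho\le\chi\Big(\sum_{i\in\mathcal S}\eta_i\Big)^{1/2}\Big(\sum_{i\in\mathcal S}\eta_i\gamma_i\Big)^{1/2}.
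$$

By (7), (15) and (16), the factor $\sqrt{Nt}$ in $\|h\|$ cancels, and

$$
\mathbb E_0\big[\rho\|h\|\big]=O\big(\chi d^{3/2}mR^{3/2}L^3\sigma^{-3/2}\big).
$$

Since $\sqrt d\le1/\sigma$, these estimates give $\mathbb E_0K(t)=O(\chi^2dm^3R^3L^3\sigma^{-3})$. Moreover, $D^2=O(d^2m)$ and $\ln(2t_f/t_0)=O(L)$. The theorem follows from Lemmas 2 and 5 and Fubini's theorem. □

Taking one constraint per block and no recourse gives a statement about general linear programs.

**Corollary 1.** *Consider $\min\{c^Tx:Ax\le b\}$ with $d$ variables and $n$ inequalities, under Assumptions A and B. Conditional on $\mathcal E_0$, Algorithm 1 finds an $\epsilon$-optimal point in an expected number $O\big(d^3(R/\sigma)^3\ln^6(nR/(\sigma\epsilon))\big)$ of Newton steps.*

Finally, we show that both the perturbation and the restriction to two stages are needed. If $t<t'$ are consecutive parameters in Step 2, then (4) and (8) give

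$$
s_i(t)/s_i(t')\le2^{J+1}\le20\log_2n\qquad\text{for all }i. \tag{21}
$$

**Theorem 2.** *For all large $N$ there is an unperturbed linear problem (1) that satisfies Assumption A with $d=1$, $m=3$, $R=2$ and $\chi=1$, and on which Algorithm 1 with $\epsilon\le1/N$ takes $\Omega(\sqrt N/\ln N)$ outer iterations.*

*Proof.* Let $k=\lfloor\sqrt N/\ln N\rfloor$, $c=-2k/N$ and $v_j=1/4+j/(4k)$. For $j\le k$, block $j$ has a scalar recourse $u$ with cost $q_j=1$ and the constraints

$$
(x-u)/2\le1+v_j/2,\qquad -u/2\le1,\qquad u/2\le1 .
$$

Each of the other blocks consists of $\pm x\le1$.

At a center, number the slacks and multipliers of block $j\le k$ by $1,2,3$. Then

$$
s_1-s_2=(v_j-x)/2,\qquad y_1+y_2-y_3=2t+y_1^0 . \tag{22}
$$

If $u\le0$, then $y_2\ge y_3$. If $u>0$, then $y_1\le2$. In both cases $-1\le y_1-y_1^0\le2t+2$. The equation for $x$ in (2) therefore gives

$$
k(t-1)\le(N-k)\frac{2x}{1-x^2}\le2kt+\frac k2 .
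$$

For large $N$, it follows that $x(t)\ge1/4$ implies $t\ge N/(8k)$, and that $x(t)\ge3/4$ for $t\ge N$. In particular $x(t_0)<1/4$, and $x(t)\ge3/4$ at termination.

Let $\iota=1/(10k)$, and suppose that $x(t)\le v_j-\iota$ and $x(t')\ge v_j+\iota$. By (22), $s_1(t)\ge\iota/2$ and $y_1(t')\ge2t'-2/\iota\ge N/(8k)$. Hence

$$
s_1(t)/s_1(t')\ge N/(160k^2)\ge(\ln N)^2/160 .
$$

By (21), $t$ and $t'$ are not consecutive parameters when $N$ is large. Thus each of the $k$ disjoint intervals $(v_j-\iota,v_j+\iota)$ contains $x(t)$ for some accepted $t$. □

**Theorem 3.** *There are three-stage linear problems with arbitrarily many equally likely scenarios $N$, with at most one variable and two constraints per node, and with the following property. If all right-hand sides and all costs are perturbed as above with $\sigma=1/(6\sqrt{\ln n})$, then Algorithm 1 takes $\Omega(N^{1/3}/\ln N)$ outer iterations in expectation, conditional on $\mathcal E_0$.*

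*Proof.* The root has $k$ children, and each child has $M=\lceil k^2\ln^3k\rceil$ children. Thus $N=kM$ and $k=\Omega(N^{1/3}/\ln N)$. Node $j$ of the second stage has a scalar decision $x_j$ with $-b_j^-\le x_j\le b_j^+$. Each of its children imposes $x_j/4\le b_{j\omega}$. The objective is $F=k^{-1}\sum_jc_jx_j$.

The nominal right-hand sides are $1$ and the nominal costs are $-1$. We take $R=1$. On $\mathcal E_0$, all right-hand sides and all $|c_j|$ lie in $[2/3,4/3]$. Inequality (6) still holds, and so do (8) and (21), whose proofs do not use the block structure.

Fix $j$ and omit it from the notation for $x$ and $b$. Equation (2) becomes $\phi(x)/M+\Psi(x)=t|c_j|$, where

$$
\phi(x)=\frac1{b^+-x}-\frac1{b^+}+\frac1{b^-}-\frac1{b^-+x},\qquad
\Psi(x)=\frac1{4M}\sum_\omega\Big(\frac1{b_\omega-x/4}-\frac1{b_\omega}\Big).
$$

Its solution lies in $[0,b^+)$. On this interval $1/30\le\Psi'\le1$ and $0\le\phi\le1/s+3/2$, where $s=b^+-x$. Put $t_j^*=\Psi(b^+)/|c_j|$, which lies in $[1/60,2]$. Then

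$$
|c_j|(t-t_j^*)=\phi(x)/M-\big(\Psi(b^+)-\Psi(x)\big).
$$

Let $\iota=\sigma/(640k)$ and let $k$ be large. If $t\le t_j^*-\iota$, this identity gives $s(t)\ge2\iota/3$. If $t'\ge t_j^*+\iota$, it gives $1/s(t')\ge M\iota/3$. Hence

$$
s(t)/s(t')\ge2M\iota^2/9=\Omega(\ln^2n).
$$

By (21), some accepted parameter lies within $\iota$ of $t_j^*$.

Conditional on $b$ and $\mathcal E_0$, the numbers $t_j^*$ are independent. Their densities are at most $80/\sigma$, because $|c_j|$ has density at most $1/\sigma$ and $c_j^2/\Psi(b^+)\le80$. Therefore each $t_j^*$ is farther than $2\iota$ from all the others with probability at least $1-320k\iota/\sigma=1/2$. Different indices with this property require different accepted parameters. The expected number of outer iterations is thus at least $k/2$. □

## 4. Concluding remarks

We gave a rule for updating the barrier parameter under which ordinary primal-dual Newton steps solve perturbed two-stage linear and convex quadratic problems in an expected number of steps polylogarithmic in $N$. The bound is polynomial in $d$, $m$, $\chi$, $R$ and $1/\sigma$. For the same algorithm, it fails without the perturbation and it fails for three stages.

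The exponents in Theorem 1 have not been optimized, and the bound improves on $\sqrt N$ only for very large $N$. The analysis requires a known interior point and a perturbation of every inequality, including simple bounds. It does not cover the nonconvex models considered in [8]. It remains to find conditions on multistage trees that exclude the example of Theorem 3 and restore a polylogarithmic bound.
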